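# Variation with Respect to Half-spaces on Sets of Low Dimension and the Number of Input Units

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the variation with respect to half-spaces of a smooth function on a compact set of box dimension $m$ in $\mathbb R^d$. Smoothness of any order $s>\frac{m+1}{2}$ suffices, and when derivatives are measured in the Euclidean norm, the estimate does not depend on $d$. For functions with bounded partial derivatives on the unit cube, the largest possible variation is $d^{(m+1)/2+o(1)}$. For $s\le\frac{m+1}{2}$, the worst-case $L_2$ error of networks with $n$ Heaviside perceptrons is $\min\{1,d^sn^{-s/m}\}$, up to factors $(nd)^{o(1)}$. The upper bounds come from an integral representation over random half-spaces.

**Keywords.** one-hidden-layer networks, variation with respect to half-spaces, integral representation, box dimension, dimension-independent estimates

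## 1 Introduction

The results of Jones (1992) and Barron (1992, 1993) bound the $L_2$ error of a network with $n$ sigmoidal perceptrons by $V/\sqrt n$, where $V$ is the variation of the target function with respect to half-spaces. The exponent is free of the number $d$ of inputs. Whether the bound is useful for large $d$ depends on which functions have finite variation, and on how $V$ grows with $d$.

Kůrková, Kainen and Kreinovich (1997) addressed both questions. For $d$ odd, they represented a compactly supported function with $d$ continuous derivatives as an integral of Heaviside perceptrons. This bounds its variation on any compact set $J$ by an integral of derivatives of order $d$. Kainen, Kůrková and Vogt (2010) extended the representation to even $d$. Yang and Zhou (2023) lowered the required Hölder smoothness to any order above $\frac{d+1}2$, and Mao, Siegel and Xu (2024) reached the Sobolev space of order $\frac{d+1}2$. For functions of finite variation, the rate was improved to $n^{-1/2-1/(2d)}$ (Makovoz, 1996; Ma, Siegel & Xu, 2022). In all these results the required smoothness grows with $d$, and the constants depend on $d$.

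Inputs with many coordinates often lie in a set of small dimension $m$. Rates governed by $m$ are known for deep networks (Nakada & Imaizumi, 2020; Nagler & Langer, 2026) and for Gaussian kernels (Hamm & Steinwart, 2021). On manifolds, random projections have been used to weaken the dependence of the constants on $d$ (Cai et al., 2018; Jiao et al., 2023). For one hidden layer, Mhaskar and Mao (2023) obtained constants polynomial in the dimension, for functions that are already given by an integral representation.

Here we determine how the variation depends on $d$ when $m$ is fixed. Our first main result (Theorems 4.1 and 4.2) is an integral representation together with the estimate
$$V(f,J)\le C(m,s,\varepsilon)\,A^{1/2+\varepsilon}R^{1/2}\,\|f\|_s,\qquad s>\tfrac{m+1}2 .$$
It holds for every $d$ and every compact set $J$ of radius $R$ that can be covered by $Ar^{-m}$ balls of radius $r\le1$. No manifold structure is assumed. The norm $\|f\|_s$ is the Hölder norm formed with the Euclidean norms of the derivatives. Neither the order $s$ nor the constant involves $d$.

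Our second main result (Theorems 4.3 and 5.2) concerns the customary class of functions on $[0,1]^d$ whose partial derivatives are bounded by 1. For this class the estimate gives the exact power of $d$ in the variation, and the representation gives the exact powers of both $d$ and $n$ in the approximation error. The order of smoothness $\frac{m+1}2$ cannot be lowered.

The idea of the proof is to write $f$, on $J$, as an average of functions of a fixed odd number of linear forms. The formula of Kůrková et al. (1997) is then applied to each of these functions, in a dimension that does not depend on $d$.

Section 2 gives an approximation theorem in Hilbert spaces, and Section 3 introduces the sets and norms we use. The representation and the estimates of variation are in Section 4, and the rates of approximation in Section 5. Section 6 discusses related work and what remains open. All proofs are collected in Section 7.

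## 2 Approximation of functions given by integrals

By $|\cdot|$ we denote the Euclidean norm of a vector or tensor, and by $B(z,r)$ a closed ball. For a random variable $w$ we put $\|w\|_2=(\mathbb Ew^2)^{1/2}$.

The Heaviside function $\vartheta$ is the characteristic function of $[0,\infty)$. A *half-space* is a set $H$ with $1_H(x)=\vartheta(v\cdot x+b)$. We allow $v=0$, which makes no difference on bounded sets. A *sigmoidal* function is a Borel function $\sigma:\mathbb R\to\mathbb R$ with limit 0 at $-\infty$ and limit 1 at $+\infty$. A *network with $n$ $\sigma$-perceptrons* computes a function $\sum_{i=1}^nc_i\sigma(v_i\cdot x+b_i)$.

Jones' estimate improves when the computational units lie, on average, close to a subspace of small dimension. The following form of this principle adapts the analysis of the orthogonal greedy algorithm by Siegel and Xu (2022) and Li and Siegel (2024).

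**Theorem 2.1** *Let $\phi$ be a random element of the unit ball of a separable Hilbert space, and let $f=\mathbb E[w\phi]$ with $\|w\|_2<\infty$. Let $0<\theta,\delta\le1$, let $n$ be a positive integer, and suppose that a subspace $X$ of dimension at most $\theta n$ satisfies $\mathbb E\,\mathrm{dist}(\phi,X)^2\le\delta^2$. Then some linear combination $f_n$ of $n$ values of $\phi$ satisfies*
$$\|f-f_n\|\le10\,\|w\|_2\,\delta^{1-\theta}n^{-1/2}.$$

## 3 Variation on sets of low dimension

Let $J\subset\mathbb R^d$ be compact. The *variation with respect to half-spaces* $V(f,J)$ is the infimum of all $B$ such that $f$ is a uniform limit on $J$ of finite sums $\sum c_i1_{H_i}$ with $\sum|c_i|\le B$. This is the quantity $V(f,\mathcal C,J)$ of Kůrková et al. (1997), and it dominates its $L_p$ analogues. For every finitely supported signed measure $\nu$ on $J$, the definition gives
$$\Big|\int f\,d\nu\Big|\le V(f,J)\,\sup_H|\nu(H)|. \tag{1}$$

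Let $A,R,m\ge1$ be real numbers. We call a nonempty compact set $J\subseteq B(0,R)$ an *$(A,R,m)$-set* if, for every $0<r\le1$, it is covered by at most $Ar^{-m}$ balls of radius $r$ with centres in $J$. Every compact set of upper box dimension less than $m$ is such a set for some $A$ and $R$. So is every finite union of Lipschitz images of an $m$-dimensional cube.

Let $f$ be defined on a convex body containing $J$, and let $\nabla^lf$ be the tensor of its $d^l$ partial derivatives of order $l$. For $s>0$ and $k=\lceil s\rceil-1$ put
$$\|f\|_s=\max\Big\{\max_{0\le l\le k}\sup_x|\nabla^lf(x)|,\ \sup_{x\ne y}\frac{|\nabla^kf(x)-\nabla^kf(y)|}{|x-y|^{s-k}}\Big\}.$$
This norm is unchanged by rotations and by adding variables on which $f$ does not depend.

Two other ways of bounding derivatives are common. For a positive integer $s$ we describe them by classes of pairs $(f,J)$.

- $\mathcal P_d(A,m,s)$ consists of the pairs in which $f\in C^s([0,1]^d)$ has all partial derivatives of orders $0,\dots,s$ bounded by 1 in absolute value, and $J\subseteq[0,1]^d$ is a compact set covered by at most $Ar^{-m}$ cubes of side $r$ for every $0<r\le1$.
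- $\mathcal D_d(A,m,s)$ consists of the pairs in which $f\in C^s(B(0,1))$ has all directional derivatives $D_e^{(l)}f$, with $|e|=1$ and $0\le l\le s$, bounded by 1 in absolute value, and $J$ is an $(A,1,m)$-set.

## 4 Integral representation theorem

The next theorem represents $f$ by a continuum of Heaviside perceptrons, one scale at a time. The distribution of the hidden units is chosen independently of $f$.

**Theorem 4.1** *For $m\ge1$, $s>0$ and $\varepsilon>0$ there is $C=C(m,s,\varepsilon)$ such that, for every $d$ and every $(A,R,m)$-set $J\subset\mathbb R^d$, there is a random half-space $H$ with the following properties.*

*(i) For every integer $j\ge0$ and every $z\in J$, the function $1_H$ is constant on $J\cap B(z,2^{-j})$ outside an event $E_{j,z}$ of probability at most $C(A2^j)^\varepsilon2^{-j}/R$.*

*(ii) For every $f$ with $\|f\|_s\le1$ there are random variables $w_0,w_1,\dots$ on the same probability space such that*
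$$\|w_j\|_2\le C(A2^j)^\varepsilon(AR)^{1/2}\,2^{j(\frac{m+1}2-s)},$$
$$\sup_{x\in J}\big|f(x)-\mathbb E[(w_0+\dots+w_j)1_H(x)]\big|\le C(A2^j)^\varepsilon2^{-js}.$$

*(iii) If $s>\frac{m+1}2+\varepsilon$, then $w=\sum_jw_j$ satisfies $\|w\|_2\le CA^{1/2+\varepsilon}R^{1/2}$, and $f(x)=\mathbb E[w1_H(x)]$ for every $x\in J$.*

From (iii) we obtain an estimate of variation in which $d$ does not occur.

**Theorem 4.2** *Let $m\ge1$, $s>\frac{m+1}2$ and $\varepsilon>0$. For every $d$, every $(A,R,m)$-set $J\subset\mathbb R^d$ and every $f$,*
$$V(f,J)\le C(m,s,\varepsilon)\,A^{1/2+\varepsilon}R^{1/2}\,\|f\|_s.$$

Since the dependence on $A$ and $R$ is explicit, the estimate can be rescaled. For bounded partial derivatives this gives the exact power of $d$.

**Theorem 4.3** *Let $A,m\ge1$, let $s$ be a positive integer, and let $d\ge m+1$. If $s>\frac{m+1}2$, then for every $\varepsilon>0$*
$$c\,\frac{d^{(m+1)/2}}{\sqrt{\log d}}\ \le\sup_{(f,J)\in\mathcal P_d(A,m,s)}V(f,J)\ \le\ C\,d^{(m+1)/2+\varepsilon},$$
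*where $c,C>0$ do not depend on $d$. If $s<\frac{m+1}2$, then the supremum is infinite.*

Kůrková et al. (1997) expressed their estimates through directional derivatives. Bounds on these alone do not give independence of $d$ unless $m$ is small.

**Theorem 4.4** *Let $A,m\ge1$ and let $s>\frac{m+1}2$ be an integer. Then*
$$c\,d^{m/4-2}\le\sup_{(f,J)\in\mathcal D_d(A,m,s)}V(f,J)\le C\,d^{(m-1)/4},$$
*where $c,C>0$ do not depend on $d$. The supremum is bounded in $d$ when $m<3$, and unbounded when $m>6$.*

## 5 Rates of approximation and the number of inputs

Property (i) of Theorem 4.1 says that the random half-space rarely cuts a small piece of $J$. It therefore yields better rates than the bound on variation alone.

**Theorem 5.1** *Let $J\subset\mathbb R^d$ be an $(A,R,m)$-set, let $\|f\|_s\le1$, let $\varepsilon>0$, and let $n$ be a positive integer. The following hold with $C=C(m,s,\varepsilon)$.*

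*(i) If $s>\frac{m+1}2$, then some network $f_n$ with $n$ Heaviside perceptrons satisfies*
$$\sup_J|f-f_n|\le CA^{1/2+\varepsilon}R^{1/2}n^{-1/2}.$$

*(ii) If $0<s\le\frac{m+1}2$, then for every bounded sigmoidal $\sigma$ and every Borel probability measure $\mu$ on $J$, some network $f_n$ with $n$ $\sigma$-perceptrons satisfies*
$$\|f-f_n\|_{L_2(\mu)}\le C(nR)^\varepsilon(A/n)^{s/m}.$$

Let $e_n(f,\mu)$ be the distance in $L_2(\mu)$ from $f$ to the set of networks with $n$ Heaviside perceptrons, with no restriction on the weights.

**Theorem 5.2** *Let $A,m\ge1$, let $s\le\frac{m+1}2$ be a positive integer, and let $\varepsilon>0$. For all $d\ge m+1$ and $n\ge1$,*
$$c\min\Big\{1,\frac{d^s}{(n\log(n+1))^{s/m}}\Big\}\le\sup e_n(f,\mu)\le\min\Big\{1,\ C(nd)^\varepsilon\frac{d^s}{n^{s/m}}\Big\}.$$
*The supremum is over $(f,J)\in\mathcal P_d(A,m,s)$ and probability measures $\mu$ on $J$. The constants $c,C>0$ do not depend on $d$ or $n$.*

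So the number of hidden units needed in the worst case for a small error $\delta$ is $(d^m\delta^{-m/s})^{1+o(1)}$.

Theorem 5.1 gives rates $n^{-\alpha}$ with constants independent of $d$ for every $\alpha<\frac12+\frac1{2m}$. When $m$ is large, further smoothness adds little.

**Proposition 5.3** *Fix $m\ge1$ and $s>0$. Suppose that $e_n(f,\mu)\le Cn^{-\alpha}$, with one constant $C$, for all $d$ and $n$, all $f$ with $\|f\|_s\le1$, and all probability measures $\mu$ on $(1,1,m)$-sets. Then $\alpha\le\frac k{k-1}\big(\frac12+\frac km\big)$ for every integer $k\ge2$. In particular, $\alpha\le\frac12+O(m^{-1/2})$.*

## 6 Discussion

Every compact subset of $\mathbb R^d$ is an $(A,R,d)$-set for some $A$ and $R$. For $m=d$, Theorem 4.2 gives the smoothness condition of Yang and Zhou (2023), and Theorem 5.1(ii) gives the exponent of Makovoz (1996) up to $\varepsilon$. For fixed $d$ and $m<d$, finiteness of the variation could also be derived from the embedding of Mao, Siegel and Xu (2024) by extending $f|_J$ suitably. Our contribution is the control of the dependence on $d$ and the proof that the resulting powers are exact.

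Several ingredients are borrowed. The formula in Lemma 7.2 is that of Kůrková et al. (1997), and a related one is due to Ito (1991). Lemma 7.1(ii) is a quantitative form of the Hölder embedding theorem of Hunt and Kaloshin (1999). Products of random linear forms were used to represent tensor powers by Kar and Karnick (2012). The lower bounds use the pairing argument of geometric discrepancy theory (see Matoušek, 1999) and the counting of sign patterns (see Maiorov & Ratsaby, 1999). The martingale in the proof of Theorem 4.4 is in the spirit of work on projections of random fractal measures (Shmerkin & Suomala, 2018).

We have not tracked how the constants depend on $m$, so our bounds say nothing about tractability when $m$ grows with $d$. We also leave open the variation at $s=\frac{m+1}2$, the removal of $\varepsilon$, and the exact exponent in Theorem 4.4, which is determined only up to an additive constant. The lower bounds of Section 5 concern Heaviside perceptrons, and particular sigmoidals may do better.

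## 7 Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $d$. We begin with three lemmas.

**Lemma 7.1** *Let $J\subset\mathbb R^d$ be an $(A,R,m)$-set, let $0<\eta\le\frac14$, and put $K_j=(A2^j)^\eta$.*

*(i) There is a measurable function $\Gamma:\mathbb R^d\to[1,\infty)$ such that*
$$|g\cdot(x-y)|\le\Gamma(g)\,2^{\eta j}\big(|x-y|+2^{-j}\big) \tag{2}$$
*for all $g\in\mathbb R^d$, $x,y\in J\cup\{0\}$ and $j\ge0$. For a standard Gaussian vector $g$ and every $t\ge1$, $(\mathbb E\,\Gamma(g)^t)^{1/t}\le C(m,\eta,t)A^\eta$.*

*(ii) For every integer $M\ge(2m+1)/\eta$ there is a linear map $L:\mathbb R^d\to\mathbb R^M$ such that, for all $j\ge0$ and with $C=C(m,\eta,M)$,*
$$|L(x-y)|\le CK_j\big(|x-y|+2^{-j}\big)\qquad(x,y\in J\cup\{0\}), \tag{3}$$
$$|x-y|\le CK_j^2\big(|L(x-y)|+2^{-j}\big)\qquad(x,y\in J). \tag{4}$$

**Proof.** Let $Z_j\subseteq J$ be a $2^{-j}$-net with at most $A2^{mj}$ points.

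(i) Let $\gamma(g)\le|g|$ be the least number such that $|g\cdot(u-v)|\le\gamma(g)\sqrt{j+1}\,|u-v|$ for all $j$ and all $u,v\in Z_j\cup Z_{j+1}\cup\{0\}$. For $\tau\ge C(m)$, a union bound gives
$$\mathbb P(\gamma>\tau)\le CA^2\sum_j4^{mj}e^{-(j+1)\tau^2/2}\le CA^2e^{-\tau^2/2}.$$
Hence $(\mathbb E\gamma^t)^{1/t}\le C\sqrt{\log 2A}$.

For $x\in J$ choose $x_i\in Z_i$ within $2^{-i}$ of $x$, and for $x=0$ put $x_i=0$. Summing over the increments $x_{i+1}-x_i$ with $i\ge j$ gives $|g\cdot(x-x_j)|\le C\gamma\sqrt{j+1}\,2^{-j}$. Also $|g\cdot(x_j-y_j)|\le\gamma\sqrt{j+1}\,(|x-y|+2^{1-j})$. So $\Gamma=1+C\gamma$ has the required properties.

(ii) Let $L$ have independent standard Gaussian rows. By (i) and Markov's inequality, (3) holds with probability at least $\frac34$. For $u\ne v$, the event $|L(u-v)|\le|u-v|/(2K_j)$ has probability at most $(2K_j)^{-M}$. The sum of these probabilities over all $j$ and all distinct $u,v\in Z_j$ is at most
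$$2^{-M}\sum_jA^24^{mj}(A2^j)^{-2m-1}\le2^{1-M}\le\tfrac14 .$$
Choose $L$ satisfying (3) for which none of these events occurs. Then
$$|x-y|\le2^{1-j}+2K_j|L(x_j-y_j)|\le2^{1-j}+2K_j\big(|L(x-y)|+CK_j2^{-j}\big),$$
which gives (4). □

**Lemma 7.2** *Let $p$ be odd and let $F\in C^\infty(\mathbb R^p)$ be supported in $B(0,T)$. Put $w_F(e,b)=c_p\int_{e\cdot y+b=0}D_e^{(p)}F(y)\,dy$, where $c_p$ is a suitable real constant. With $de$ the uniform probability measure on $S^{p-1}$,*
$$F(u)=\int_{S^{p-1}}\int_{-T}^Tw_F(e,b)\,\vartheta(e\cdot u+b)\,db\,de\qquad(u\in\mathbb R^p),$$
$$\int_{S^{p-1}}\int_{-T}^Tw_F(e,b)^2\,db\,de\le C(p)\sum_{|\alpha|=(p+1)/2}\int|\partial^\alpha F|^2 .$$

**Proof.** The first formula is Theorem 4.1 of Kůrková et al. (1997), since $w_F$ vanishes for $|b|>T$. The Fourier transform of $w_F(e,\cdot)$ at $\tau$ has modulus $|c_p|\,|\tau|^p|\hat F(\tau e)|$. By Plancherel's theorem and polar coordinates, the integral of $w_F^2$ is a constant multiple of $\int|\omega|^{p+1}|\hat F(\omega)|^2d\omega$. This gives the inequality. □

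**Lemma 7.3** *Let $\mu$ be the uniform probability measure on a set $X$ of $N$ points in $\mathbb R^p$, and suppose that $(p+2)n\log(N+1)<N/8$. Then there is $\xi:X\to\{-1,1\}$ such that $e_n(a\xi,\mu)\ge a/2$ for all $a>0$.*

**Proof.** By Sauer's lemma, half-spaces cut at most $(N+1)^{p+1}$ subsets from $X$. Once $n$ such subsets are fixed, the output weights produce at most $(N+1)^n$ sets $\{u\in X:f_n(u)>0\}$. So networks have at most $(N+1)^{(p+2)n}$ sign patterns on $X$, where zero counts as negative. By Hoeffding's inequality, a random $\xi$ differs from a given pattern at fewer than $N/4$ points with probability at most $e^{-N/8}$. Hence some $\xi$ differs from every pattern at $N/4$ points or more. At these points $|a\xi-f_n|\ge a$. □

**Proof of Theorem 2.1.**
Put $\psi=\phi/(\mathrm{dist}(\phi,X)+\delta)$. Then $\|\psi\|\le1/\delta$, $\mathrm{dist}(\psi,X)\le1$, and $f=\mathbb E[w'\psi]$ with $\mathbb E|w'|\le B:=2\delta\|w\|_2$.

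We select values $\psi_1,\dots,\psi_n$ of $\psi$ successively. Let $r_i$ be the component of $f$ orthogonal to $\psi_1,\dots,\psi_i$, with $r_0=f$. If some $r_i$ vanishes, we are done. Otherwise, since $\|r_{i-1}\|^2=\langle r_{i-1},f\rangle$, we can choose $\psi_i$ with $|\langle r_{i-1},\psi_i\rangle|\ge\|r_{i-1}\|^2/(2B)$. Let $a_i>0$ be the distance of $\psi_i$ from the span of its predecessors. Then
$$\|r_i\|^2\le\|r_{i-1}\|^2-\frac{\|r_{i-1}\|^4}{4B^2a_i^2},\qquad\text{so}\qquad\frac1{\|r_i\|^2}\ge\frac1{\|r_{i-1}\|^2}+\frac1{4B^2a_i^2}.$$
The product of the $a_i^2$ is the determinant of the Gram matrix $G$ of $\psi_1,\dots,\psi_n$. By the inequality of arithmetic and geometric means, $\|r_n\|^2\le4B^2(\det G)^{1/n}/n$.

Write $G=G_1+G_2$, where $G_1$ and $G_2$ are the Gram matrices of the projections onto $X$ and $X^\perp$. The matrix $G_1$ has rank at most $\theta n$ and trace at most $n/\delta^2$, and $G_2$ has trace at most $n$. Both are positive semidefinite, so
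$$\det G\le\det(I+G_1)\det(I+G_2)\le\Big(1+\frac1{\theta\delta^2}\Big)^{\theta n}2^n\le(6\delta^{-2\theta})^n.$$
Thus $\|r_n\|^2\le96\,\|w\|_2^2\,\delta^{2-2\theta}/n$. □

**Proof of Theorem 4.1.**
Let $k=\lceil s\rceil-1$, and let $0<\eta\le\frac14$, to be chosen at the end. Let $M$ be the least integer with $M\ge(2m+1)/\eta$ for which $p=M+k$ is odd. Take $L$, $\Gamma$ and $K_j$ from Lemma 7.1.

In this proof $C$ depends only on $m$, $s$ and $\eta$. We write $a\lesssim b$ for $a\le CK_j^\kappa b$, where $\kappa\ge1$ depends only on $m$ and $s$. It is essential that $\kappa$ does not depend on $\eta$ or $M$.

*Step 1: local polynomials.* Fix a nonnegative $\varphi\in C_c^\infty(\mathbb R^M)$ whose integer translates sum to 1, and put $\varphi_{j,q}(y)=\varphi(2^jy-q)$. Let $Q_j$ be the set of $q\in\mathbb Z^M$ for which there is a point $x_{j,q}\in J$ with $\varphi_{j,q}(Lx_{j,q})\ne0$.

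Let $i$ be the least integer with $2^{i-j}\ge K_j^2$. Then $K_i2^{-i}\le2^{-j}$. By (3), $L$ maps each set $J\cap B(z,2^{-i})$, $z\in J$, into a ball of radius $C2^{-j}$. Hence $\#Q_j\le CA2^{mi}\lesssim A2^{mj}$.

Let $P_{j,q}$ be the Taylor polynomial of $f$ of degree $k$ at $x_{j,q}$. Contraction with a unit vector does not increase the Euclidean norm of a tensor. So Taylor's formula gives
$$|\nabla^lf(x)-\nabla^lP_{j,q}(x)|\le|x-x_{j,q}|^{s-l}\qquad(x\in J,\ 0\le l\le k). \tag{5}$$
If $x\in J$ and $\varphi_{j,q}(Lx)\ne0$, then $|x-x_{j,q}|\le CK_j^22^{-j}$ by (4). Therefore $S_j(x)=\sum_{q\in Q_j}\varphi_{j,q}(Lx)P_{j,q}(x)$ satisfies
$$\sup_J|f-S_j|\lesssim2^{-js}. \tag{6}$$

Put $f_0=S_0$ and $f_j=S_j-S_{j-1}$ for $j\ge1$. For $j\ge1$ and $x\in J$,
$$f_j(x)=\sum_{q\in Q_j,\ q'\in Q_{j-1}}(\varphi_{j,q}\varphi_{j-1,q'})(Lx)\,(P_{j,q}-P_{j-1,q'})(x).$$
Keep only the pairs $i=(q,q')$ for which $\psi_i=\varphi_{j,q}\varphi_{j-1,q'}$ is nonzero at $Lz_i$ for some $z_i\in J$. Expand the corresponding polynomial about $z_i$, and apply (5) at $z_i$ to both Taylor polynomials. We obtain
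$$f_j(x)=\sum_{i\in I_j}\psi_i(Lx)\sum_{l=0}^k\langle\Lambda_{i,l},(x-z_i)^{\otimes l}\rangle\qquad(x\in J), \tag{7}$$
where
$$\#I_j\lesssim A2^{mj},\qquad|\Lambda_{i,l}|\lesssim2^{-j(s-l)}. \tag{8}$$
The same holds for $j=0$, with $I_0=Q_0$, $\psi_q=\varphi_{0,q}$ and $z_q=x_{0,q}$. In all cases $\psi_i$ is supported in $B(Lz_i,C2^{-j})$, no point lies in more than $C$ of these supports, and $|\partial^\alpha\psi_i|\le C2^{j|\alpha|}$ for $|\alpha|\le p$.

*Step 2: reduction to $p$ variables.* Let $g=(g_1,\dots,g_k)$ consist of independent standard Gaussian vectors in $\mathbb R^d$. Put
$$Gx=(g_1\cdot x,\dots,g_k\cdot x),\qquad Ux=(Lx,Gx)\in\mathbb R^p,\qquad\Gamma_*=\max_r\Gamma(g_r).$$
If $k=0$, the $G$-coordinates are absent and $\Gamma_*=1$. Let $X_{i,l}=\langle\Lambda_{i,l},g_1\otimes\dots\otimes g_l\rangle$. By independence,
$$\langle\Lambda_{i,l},v^{\otimes l}\rangle=\mathbb E\Big[X_{i,l}\prod_{r=1}^l(g_r\cdot v)\Big],\qquad\mathbb EX_{i,l}^2=|\Lambda_{i,l}|^2. \tag{9}$$
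Gaussian hypercontractivity gives $(\mathbb EX_{i,l}^4)^{1/2}\le3^l|\Lambda_{i,l}|^2$. By the Cauchy–Schwarz inequality, Lemma 7.1(i) and (8),
$$\mathbb E\big[\Gamma_*^{3k+1}X_{i,l}^2\big]\lesssim2^{-2j(s-l)}. \tag{10}$$

Put $h=C_0\Gamma_*K_j^32^{-j}$. By (2) and (4), the constant $C_0\ge1$ can be chosen so that $G(x-z_i)\in[-h,h]^k$ whenever $x\in J$ and $\psi_i(Lx)\ne0$. Fix $\zeta\in C_c^\infty(\mathbb R^k)$ equal to 1 on $[-1,1]^k$. For $(y,t)\in\mathbb R^M\times\mathbb R^k$ define
$$F_{j,g}(y,t)=\sum_{i\in I_j}\psi_i(y)\,\zeta\Big(\frac{t-Gz_i}h\Big)\sum_{l=0}^kX_{i,l}\prod_{r=1}^l(t_r-g_r\cdot z_i).$$
By (7) and (9),
$$f_j(x)=\mathbb E\,F_{j,g}(Ux)\qquad(x\in J). \tag{11}$$

We have $h\le C_0\Gamma_*A^{3\eta}$. So (2) and (3), applied with $y=0$ and $j=0$, show that all the functions $F_{j,g}$ are supported in $B(0,T)$, where $T=C_1\Gamma_*A^{3\eta}R$ for a constant $C_1\ge1$.

The $i$-th summand of $F_{j,g}$ has support of volume at most $C2^{-jM}h^k$. Since $h\ge2^{-j}$, its derivatives of order $\frac{p+1}2$ are bounded by $C2^{j(p+1)/2}\sum_lh^l|X_{i,l}|$. The supports have bounded overlap and $p+1-M=k+1$, so
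$$\sum_{|\alpha|=(p+1)/2}\int|\partial^\alpha F_{j,g}|^2\le C\,2^{j(k+1)}h^k\sum_{i\in I_j}\sum_{l=0}^kh^{2l}X_{i,l}^2. \tag{12}$$
The auxiliary dimension $M$ has cancelled from the exponents.

*Step 3: the half-space and the weights.* Given $g$, choose $e$ uniformly in $S^{p-1}$ and, independently, $b$ uniformly in $[-T,T]$. Put
$$H=\{x:e\cdot Ux+b\ge0\},\qquad w_j=2T\,w_{F_{j,g}}(e,b).$$
The half-space $H$ does not depend on $f$. By Lemma 7.2, $\mathbb E[w_j^2\mid g]$ is at most $CT$ times the left side of (12). Inserting the values of $T$ and $h$ and using (10) and (8), we get
$$\mathbb Ew_j^2\lesssim R\,2^j\sum_{i\in I_j}\sum_{l=0}^k2^{-2jl}\,\mathbb E\big[\Gamma_*^{3k+1}X_{i,l}^2\big]\lesssim AR\,2^{j(m+1-2s)}.$$
By Lemma 7.2 and (11), $\mathbb E[w_j1_H(x)]=f_j(x)$ on $J$. Thus $\mathbb E[(w_0+\dots+w_j)1_H(x)]=S_j(x)$ on $J$, and (6) applies.

Let $x,z\in J$ with $|x-z|\le2^{-j}$. By (2) and (3), $|U(x-z)|\le C_2\Gamma_*K_j2^{-j}$. So $1_H(x)=1_H(z)$ outside the event
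$$E_{j,z}=\{|e\cdot Uz+b|\le C_2\Gamma_*K_j2^{-j}\}.$$
Given $g$ and $e$, this event has probability at most $C_2\Gamma_*K_j2^{-j}/T\lesssim2^{-j}/R$.

Now take $\eta=\min\{\frac14,\varepsilon/\kappa\}$, where $\kappa$ is the largest exponent that has occurred. This proves (i) and (ii). Part (iii) follows by summing a geometric series. □

**Proof of Theorem 4.2 and Theorem 5.1(i).**
We may assume that $\|f\|_s\le1$ and $\varepsilon<\min\{\frac12,s-\frac{m+1}2\}$. Take $w$ from Theorem 4.1(iii), and assume that $B=\|w\|_2>0$, since otherwise $f=0$ on $J$. Put
$$Z=\mathbb E|w|+B\in[B,2B],\qquad d\mathbb Q=\frac{|w|+B}Z\,d\mathbb P,\qquad u_x=\frac{w\,1_H(x)}{|w|+B}.$$
Then $|u_x|\le1$ and $f(x)=Z\,\mathbb E_{\mathbb Q}u_x$. Moreover $\mathbb Q(E)\le2\,\mathbb P(E)^{1/2}$ for every event $E$.

For $x\in J\cap B(z,2^{-j})$, the function $u_x$ lies between $u_z-1_{E_{j,z}}$ and $u_z+1_{E_{j,z}}$. So the family $\{u_x:x\in J\}$ is covered by $A2^{mj}$ brackets of $L_2(\mathbb Q)$-width at most $C(A2^{-j/2})^{1/4}$. Hence the number $N(\delta)$ of brackets of width $\delta\le1$ needed to cover it satisfies $\log N(\delta)\le C\log(2A/\delta)$.

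Let $\omega_1,\dots,\omega_n$ be independent samples from $\mathbb Q$. The bracketing inequality for families bounded by 1 (van der Vaart & Wellner, 1996, Theorem 2.14.2) states that
$$\mathbb E\sup_{x\in J}\Big|\frac1n\sum_{i=1}^nu_x(\omega_i)-\mathbb E_{\mathbb Q}u_x\Big|\le\frac C{\sqrt n}\int_0^1\sqrt{1+\log N(\delta)}\,d\delta .$$
So for some sample, the Heaviside network $f_n(x)=\frac Zn\sum_iu_x(\omega_i)$ has uniform error at most $CB\sqrt{\log(2A)/n}$. After renaming $\varepsilon$, this is Theorem 5.1(i). The absolute values of the output weights sum to at most $2B$. Letting $n\to\infty$ gives $V(f,J)\le2B$. □

**Proof of Theorem 4.3.**
Let $(f,J)\in\mathcal P_d(A,m,s)$, and put $J'=\sqrt d\,J$ and $\tilde f(x)=f(x/\sqrt d)$. For $l\le s$, the $d^l$ entries of $\nabla^l\tilde f$ are bounded by $d^{-l/2}$. The dilation maps a cube of side $r/d$ onto a set of diameter $r$. Hence
$$\|\tilde f\|_s\le1,\qquad J'\text{ is an }(Ad^m,d,m)\text{-set}. \tag{13}$$
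Dilations preserve variation, so the upper bound follows from Theorem 4.2.

For the lower bounds let $p=\lceil m\rceil$. Choose a compact set $Y\subseteq[0,1]^{p-1}$ whose covering and packing numbers at scale $r\le1$ are of order $r^{1-m}$. For integer $m$ take the whole cube, and otherwise take the product of $[0,1]^{p-2}$ with a self-similar Cantor set of dimension $m-p+1$. Put $E=[0,1]\times Y$.

Let $h=\lfloor d/p\rfloor$. Let $J$ be the image of $c_0E$ under the map that repeats each coordinate $h$ times and fills the remaining coordinates with zeros. For small $c_0=c_0(m)$, the set $J$ is covered by $r^{-m}$ cubes of side $r$ for all $r\le1$.

Let $\Sigma x\in\mathbb R^p$ list the sums of the coordinates of $x$ over the $p$ blocks. If $F\in C^s(\mathbb R^p)$ has all partial derivatives of orders $0,\dots,s$ bounded by 1, then $(F\circ\Sigma,J)\in\mathcal P_d(1,m,s)$. The map $\Sigma$ identifies $J$ with $\ell E$, where $\ell=c_0h$ is of order $d$. It also identifies the traces of half-spaces on these two sets. So it suffices to consider $F$ on $\ell E$.

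Let $0<\delta\le\min\{1,\ell/2\}$. The set $\ell E$ contains a $\delta$-separated set $X$ of $N\asymp(\ell/\delta)^m$ points, lying on $N'\asymp(\ell/\delta)^{m-1}$ lines parallel to the first axis, with an even number on each line. By placing disjoint bumps of radius $\delta/3$ at these points, we find for every $\xi:X\to\{-1,1\}$ an admissible $F$ with
$$F=c\,\delta^s\xi\quad\text{on }X. \tag{14}$$

Split the points of each line into consecutive pairs $(u_i,v_i)$. Choose independent random signs $\xi(u_i)$, put $\xi(v_i)=-\xi(u_i)$, and let $\nu$ have mass $\xi(u)$ at each $u\in X$. A half-space separates at most one pair on each line, so $\nu(H)$ is a sum of at most $N'$ independent signs. Half-spaces have at most $(N+1)^{p+1}$ traces on $X$. By Hoeffding's inequality, some choice of signs gives $\sup_H|\nu(H)|\le C\sqrt{N'\log N}$. By (1) and (14),
$$V(F,\ell E)\ge c\,\frac{\delta^s(\ell/\delta)^{(m+1)/2}}{\sqrt{\log(\ell/\delta)}}.$$
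Taking $\delta=\min\{1,\ell/2\}$ gives the stated lower bound. If $s<\frac{m+1}2$, the right side tends to infinity as $\delta\to0$. □

**Proof of Theorem 4.4.**
Let $a=\lfloor\frac{m+1}2\rfloor$, so that $s\ge a+1>\frac{m+1}2$. By polarization, the derivatives of $f$ of order at most $a+1$ have norm at most $C$ as multilinear forms. The Euclidean norm of an $l$-linear form, $l\ge1$, is at most $d^{(l-1)/2}$ times its norm as a form, as one sees by fixing $l-1$ indices. Apply this to $\nabla^lf(x)$ for $l\le a$ and to $\nabla^af(x)-\nabla^af(y)$. It gives $\|f\|_{a+1}\le Cd^{(a-1)/2}$. Theorem 4.2 now yields the upper bound, and boundedness when $m<3$.

For $m\le6$ the lower bound is witnessed by $f=1$. Let $m>6$, put $k=\lceil m/2\rceil-1\ge3$, and fix $m'$ with $2k<m'<m$. We show that for $d\ge k$ the supremum is at least $cd^{k/2-1-k/m'}$. This suffices, because the exponent is greater than $\frac{k-3}2\ge\max\{0,\frac m4-2\}$.

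*The function.* Take $k$ disjoint blocks $x^1,\dots,x^k$ of $h=\lfloor d/k\rfloor$ coordinates, and put
$$P(x)=\sum_{\iota\in\{1,\dots,h\}^k}\xi_\iota\,x^1_{\iota_1}\cdots x^k_{\iota_k},\qquad\xi_\iota=\pm1. \tag{15}$$
Apply Hoeffding's inequality with a union bound over a product of $\frac1{2k}$-nets of the unit sphere of $\mathbb R^h$. This gives signs for which (15), as a $k$-linear form in the blocks, has norm at most $C\sqrt d$. Then $f=cP/\sqrt d$ satisfies the bounds in the definition of $\mathcal D_d$.

The monomials of $P$ are distinct and square-free, so $P(\partial)P=h^k$. For a standard Gaussian vector $g$, any $\tau>0$ and any measurable $\Phi$ of polynomial growth, integration by parts gives
$$\mathbb E[P(g)\Phi(x+\tau g)]=\tau^kP(\partial_x)\,\mathbb E\,\Phi(x+\tau g). \tag{16}$$

*The set.* Put $r_j=r_02^{-j/m'}$. Generation 0 consists of the origin. Each point $x$ of generation $j$ has two children $x+(r_j^2-r_{j+1}^2)^{1/2}g/\sqrt d$, each formed with a new independent Gaussian vector $g$. Stop at a large generation $n$. For each of its points $x_u$, take one more independent Gaussian vector $g_u$ and put $y_u=x_u+r_ng_u/\sqrt d$. Let $J$ consist of the $2^n$ points $y_u$, and let $\nu$ have mass $2^{-n}(\sqrt d/r_n)^kP(g_u)$ at $y_u$.

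With probability at least $\frac34$, for every $j\le n$ all the Gaussian vectors applied to points of generation $j$ have norm at most $C\sqrt{d(j+1)}$. On this event, the points $y_u$ descending from a point of generation $j$ lie within $Cr_02^{-j/m}$ of it. Fix $r_0$ small, independently of $d$ and $n$. Then $J\subset B(0,1)$, and for every $j\ge0$ the set $J$ splits into at most $2^j$ parts of diameter at most $2^{-(j+1)/m}$. So on this event $J$ is a $(1,1,m)$-set.

*The measure of half-spaces.* For independent pairs $(Y_i,x_i)\in\mathbb R\times\mathbb R^d$,
$$\mathbb E\sup_H\Big|\sum_i\big(Y_i1_H(x_i)-\mathbb E[Y_i1_H(x_i)]\big)\Big|\le C\Big(d\sum_i\mathbb EY_i^2\Big)^{1/2}. \tag{17}$$
This is the standard consequence of symmetrization, Dudley's entropy integral, and the covering bound for a class of VC dimension $d+1$ (van der Vaart & Wellner, 1996, Sections 2.2, 2.3 and 2.6).

Write $H=\{x:v\cdot x+b\ge0\}$ with $|v|=\sqrt d$. Let $\mathcal N$ be the standard normal distribution function, and put
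$$\Psi_j(v,b)=2^{-j}\sum_{x\text{ in generation }j}\frac{\partial^k}{\partial b^k}\,\mathcal N\Big(\frac{v\cdot x+b}{r_j}\Big).$$
Since $v\cdot g/\sqrt d$ is standard normal, $\Psi_j(v,b)$ is a martingale in $j$. Each summand is a function of $v\cdot x+b$ that vanishes at $-\infty$ and has total variation at most $Cr_j^{-k}$. It is therefore an integral of Heaviside functions with total weight at most $Cr_j^{-k}$. Applying (17) conditionally on generation $j$, we get
$$\sup_{v,b}|\Psi_j|\le Cr_j^{-k},\qquad\mathbb E\sup_{v,b}|\Psi_{j+1}-\Psi_j|\le Cr_j^{-k}(d\,2^{-j})^{1/2}.$$
Use the first bound at $j=\lceil\log_2d\rceil$ and sum the second from there on. Since $k/m'<\frac12$, this gives $\mathbb E\sup|\Psi_n|\le Cd^{k/m'}$ for all large $n$.

By (16), the conditional expectation of $\nu(H)$ given generation $n$ is $P(v)\Psi_n(v,b)$, and $|P(v)|\le Cd^{(k+1)/2}$. By (17),
$$\mathbb E\sup_H|\nu(H)-P(v)\Psi_n(v,b)|\le C(\sqrt d/r_n)^k(d\,h^k2^{-n})^{1/2}.$$
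For fixed $d$, the right side tends to 0 as $n\to\infty$. Again by (16), $\int P\,d\nu$ has conditional expectation $h^k$. For fixed $d$ its variance is $O(r_n^{-2k}2^{-n})$, which also tends to 0.

So for large $n$ there is an outcome for which $J$ is a $(1,1,m)$-set,
$$\int P\,d\nu\ge h^k/2,\qquad\text{and}\qquad\sup_H|\nu(H)|\le Cd^{(k+1)/2+k/m'}.$$
By (1), $V(f,J)\ge cd^{k/2-1-k/m'}$. □

**Proof of Theorem 5.1(ii).**
Let $\varepsilon\le1$. If $\varepsilon n<A$, the zero network suffices. Otherwise let $j\ge0$ be the largest integer with $A2^{mj}\le\varepsilon n$. Then $A2^j\le n$ and $2^{-j}\le C(A/n)^{1/m}$.

Put $w=w_0+\dots+w_j$, with the $w_i$ from Theorem 4.1. The function $S=\mathbb E[w1_H]$ satisfies $\sup_J|f-S|\le Cn^\varepsilon2^{-js}$. Since $s\le\frac{m+1}2$,
$$\|w\|_2\le Cn^\varepsilon(AR)^{1/2}2^{j(\frac{m+1}2-s)}.$$

Partition $J$ into at most $A2^{mj}$ Borel sets, each contained in a ball $B(z,2^{-j})$ with $z\in J$. Let $X\subseteq L_2(\mu)$ be the span of their characteristic functions. By Theorem 4.1(i),
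$$\mathbb E\,\mathrm{dist}(1_H,X)^2\le\delta^2:=\min\{1,\,Cn^\varepsilon2^{-j}/R\}.$$
Theorem 2.1 with $\theta=\varepsilon$ gives a network $f_n$ with $n$ Heaviside perceptrons such that
$$\|S-f_n\|_{L_2(\mu)}\le Cn^{2\varepsilon}(2^jR)^{\varepsilon/2}\Big(\frac{A2^{mj}}n\Big)^{1/2}2^{-js}\le C(nR)^{3\varepsilon}(A/n)^{s/m}.$$

As $\lambda\to\infty$, the functions $\sigma(\lambda t+\sqrt\lambda)$ converge boundedly to $\vartheta(t)$ at every $t$. So the Heaviside perceptrons can be replaced by $\sigma$-perceptrons at an arbitrarily small cost in $L_2(\mu)$. Renaming $\varepsilon$ completes the proof. □

**Proof of Theorem 5.2.**
The upper bound follows from (13), Theorem 5.1(ii) and $|f|\le1$.

For the lower bound, use the set $X\subset\ell E$ from the proof of Theorem 4.3, with
$$\delta=\min\{1,\ c_1\ell\,(n\log(n+1))^{-1/m}\}.$$
Then $N\ge c\,c_1^{-m}n\log(n+1)$. So for small $c_1=c_1(m)$ we have $\delta\le\ell/2$, and the hypothesis of Lemma 7.3 holds with $p=\lceil m\rceil$. Together with (14), the lemma gives $e_n(F,\mu)\ge c\delta^s$ for the uniform measure $\mu$ on $X$. □

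**Proof of Proposition 5.3.**
Let $d=kh$, $N=h^k$ and $t=N^{-1/m}/(2\sqrt k)$. Let $J$ consist of the $N$ points that have, in each of the $k$ blocks, one coordinate equal to $t$ and all the others equal to 0. The diameter of $J$ is at most $N^{-1/m}$, so $J$ is a $(1,1,m)$-set.

For every choice of signs in (15), the coefficient tensor of $P/\sqrt N$ has Euclidean norm 1. Hence $f=cP/\sqrt N$ satisfies $\|f\|_s\le1$ on $B(0,1)$, with $c=c(k)$. Its values on $J$ are $c'\xi_\iota N^{-1/2-k/m}$, with $c'=c'(k)>0$.

For large $h$, Lemma 7.3 applies with $p=d$ and $n=\lfloor cN^{1-1/k}/\log N\rfloor$. It gives signs for which $e_n(f,\mu)\ge cN^{-1/2-k/m}$, where $\mu$ is uniform on $J$. Letting $h\to\infty$ yields $\alpha(1-\frac1k)\le\frac12+\frac km$. For the last assertion take $k=\lceil\sqrt m\rceil+1$. □
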